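# Limits to Acceleration Inside Shrinking Active Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Active-set methods and safe screening rules produce shrinking convex sets that contain the minimizer. The accelerated method behind Locally Accelerated Conditional Gradients can project onto such sets at no loss, but it keeps evaluating gradients in the regions that were discarded. We show that *this is unavoidable*. For $L$-smooth $\mu$-strongly convex minimization with $\kappa=L/\mu$, a method whose queries stay in the current set needs $\Omega(\kappa\log\frac1\epsilon)$ iterations, even if it is randomized and the sets are faces of a box. More generally, we determine the minimax error for every schedule of changes up to replacing $\kappa$ by $\kappa/4$, and with the sharp constant in the exponent as $\kappa$ and the times between changes grow. The matching method *restarts at every change*. If each set may be used for $\tau$ iterations, the complexity is $\Theta((\sqrt\kappa+\kappa/\tau)\log\frac1\epsilon)$. Finally, no burn-in phase restores acceleration for deterministic methods, even in dimension $O(\kappa\log\kappa)$, whereas twice differentiability at the minimizer does.

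## 1 Introduction

Many first-order methods reduce their feasible region as they run. Away-step conditional gradient methods drop vertices from an active set [11], and dynamic safe screening fixes variables whose optimal values have been certified [1, 12]. The purpose is to make later iterations cheaper by working with sparser points.

Combining such reductions with momentum is delicate. For their Locally Accelerated Conditional Gradients (LaCG) framework, Diakonikolas, Carderera, and Pokutta [4, Lemma 3.2] proved that $\mu$AGD+ [3] keeps its accelerated rate when its $k$-th projection is onto $\mathcal C_k$, for any nested convex sets $\mathcal C_1\supseteq\mathcal C_2\supseteq\cdots$ containing the minimizer $x^*$. However, only the projections follow the sets. Gradients are evaluated at averages of past projections, so a dropped vertex keeps a positive weight and a screened variable does not stay at its certified value. This leads us to ask:

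> *Can a method accelerate without leaving the current set?*

We show that it cannot, and we determine how the best rate depends on how often the set changes and on how long old sets may be kept.

### 1.1 The Cost of Staying Inside

The smaller sets carry extra information, so it may seem odd that they can hurt. Consider the classical quadratic [14]
$$f(x)=\tfrac18\sum_{j=1}^n\big(x^{(j-1)}-x^{(j)}\big)^2,\qquad x^{(0)}:=1,$$
which is minimized at the all-ones vector. A point supported on the first $k-1$ coordinates can reach the value $1/(8k)$ by decreasing linearly from one to zero. If those coordinates are fixed at their optimal values, the value is $1/8$. Thus a set containing $x^*$ can exclude every good point that a method is able to construct.

This example does not give a lower bound. The gradient of a quadratic at an average is the average of the gradients, so a method can simulate the excluded queries (Section 3.4). A lower bound needs an objective that hides this information.

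### 1.2 Contributions and Related Work

We call a method *confined* if its $k$-th query lies in $\mathcal C_k$.

**Optimality of Restarts.** Suppose that the set stays fixed during epochs of lengths $\tau_1,\dots,\tau_m$. We show that the minimax relative squared distance to $x^*$ is
$$\prod_{i=1}^m\cosh(\tau_i/\sqrt\kappa)^{-2+o(1)}$$
as $\kappa$ and $\min_i\tau_i$ grow, and we give explicit bounds for all schedules. If the set can change in each of $T$ iterations, the minimax error lies between $(\frac{\kappa-4}{\kappa+4})^{2T}$ and the rate $(\frac{\kappa-1}{\kappa+1})^{2T}$ of projected gradient descent.

**Keeping Old Sets.** If queries may lie in any of the last $\tau$ sets, the best speedup over projected gradient descent is $\Theta(\min\{\tau,\sqrt\kappa\})$. In particular, $\mu$AGD+ forgets old sets as quickly as any accelerated method can, up to a constant factor.

**Local Acceleration.** LaCG bypasses a lower bound that applies only while the iteration count is below the dimension. Our obstruction cannot be bypassed in this way: for deterministic methods it persists forever in dimension $O(\kappa\log\kappa)$. On the other hand, a confined method accelerates locally whenever $f$ is twice differentiable at $x^*$.

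**Related Work.** Later work on accelerating conditional gradients addresses unknown parameters [2] and complementarity conditions [8]. We are not aware of an earlier oracle lower bound for confined methods. Nested feasible sets also appear in online optimization [15], where the minimizer moves and the costs are regret and movement. Other impossibility results for acceleration, such as [6, 9], enlarge the function class. Here it is the standard one.

For a fixed set, the exact minimax rate is known. Drori and Taylor [7] proved the lower bound, which is attained by ITEM [16] and, with constraints, by Prox-ITEM [17]. Our upper bounds use Prox-ITEM and its Lyapunov function. We add only that its queries are convex combinations of its projections and that its analysis tolerates nested sets.

The lower bounds are our main contribution. Within an epoch, our instance follows the construction in [7]. We also use resisting oracles and the reuse of directions across scales [13], local smoothing [10], and random hidden directions [5, 18]. The new ingredient is a *gate*: a direction, fixed by the current set, that switches on a fresh hard problem and so keeps $x^*$ hidden.

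## 2 Preliminaries

We consider $\min_{x\in\mathcal X}f(x)$, where $\mathcal X\subseteq\mathbb R^n$ is closed and convex and $f:\mathbb R^n\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex in the Euclidean norm. We scale $f$ so that $L=1$ and $\mu=q:=1/\kappa<1$. The Euclidean projection onto $\mathcal C$ is $\operatorname{proj}_{\mathcal C}$.

### 2.1 Oracle Model

An *instance* consists of $f$, closed convex sets $\mathcal X=\mathcal C_1\supseteq\mathcal C_2\supseteq\cdots$ containing the minimizer $x^*$, and a point $x_0\in\mathcal X$ with $\|x_0-x^*\|\le R$.

A *method* knows $\kappa$, $R$, and $x_0$. In iteration $k$ it is shown $\mathcal C_k$, chooses a query $y_k$, receives $f(y_k)$ and $\nabla f(y_k)$, and outputs any point $\hat x_k\in\mathbb R^n$. It may use randomness and unlimited computation.

A method has *window* $\tau$ if $y_k\in\mathcal C_{k-\tau+1}$ whatever answers it receives, where $\mathcal C_j:=\mathcal C_1$ for $j\le1$. Confined methods are those with window one. For $\epsilon\le1/e$, the *complexity* of a class of methods is the least $T$ for which one of them guarantees $\mathbb E\|\hat x_T-x^*\|^2\le\epsilon R^2$ on all instances, in all dimensions.

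### 2.2 An Accelerated Method for Nested Sets

Let $a_0=0$ and $b_0=1$, and for $k\ge1$ define $a_k,b_k>0$ by
$$(1-q)a_k^2=a_{k-1}^2+2a_kb_{k-1},\qquad b_k=b_{k-1}+qa_k. \tag{2.1}$$
Starting from any $x_0=w_0$, Prox-ITEM [17] with changing sets can be written as
$$
\begin{aligned}
y_k&=\frac{a_{k-1}^2x_{k-1}+2a_kb_{k-1}w_{k-1}}{(1-q)a_k^2},\\
w_k&=\operatorname{proj}_{\mathcal C_k}\Big(\frac{b_{k-1}w_{k-1}-a_k(\nabla f(y_k)-qy_k)}{b_k}\Big),\\
x_k&=\frac{a_{k-1}^2x_{k-1}+a_kb_{k-1}w_{k-1}+a_kb_kw_k}{a_k^2}.
\end{aligned}\tag{2.2}
$$
Its first iteration is a projected gradient step of length $2/(1+q)$.

**Lemma 2.1.** *For $k\ge1$, the query $y_k$ is a convex combination of $w_0,\dots,w_{k-1}$, with weights that depend only on $k$ and $\kappa$, and*
$$\|w_k-x^*\|\le\frac{\|w_0-x^*\|}{\cosh\big((k+1)\operatorname{artanh}\sqrt q\big)}.$$

The proof is in Appendix B.1.

## 3 Acceleration Inside Shrinking Sets

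We first let the set change in every iteration, which explains the role of gates. We then treat arbitrary schedules, windows, and twice differentiable objectives.

### 3.1 Warm-up: A New Set in Every Iteration

Write $x^*=\sum_jd_je_j$ with hidden directions $e_j$. Let $u_j(x)$ measure the progress of $x$ along $e_j$, so that $u_j=0$ before the direction is discovered and $u_j=1$ at $x^*$. The objective is a smoothed maximum of pieces, and piece $j$ contains a positive multiple of $u_{j-1}-2u_j$. The index $j-1$ is its gate.

The set $\mathcal C_k$ forces $u_{k-1}\approx1$. This lifts piece $k$ above all others, so the oracle reveals only $e_k$. In the classical construction, the pieces are ordered by offsets that must decrease in every iteration, which limits the length of the chain. Gates order the pieces without this accumulated loss.

**Theorem 3.1.** *Let $\kappa\ge2001$ and $n\ge2\lceil\kappa\log\kappa\rceil+3$. For every deterministic confined method, there is an instance in $\mathbb R^n$ whose sets are polytopes and for which*
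$$\|\hat x_k-x^*\|^2\ge\frac{R^2}{\kappa}\Big(1-\frac{1000}{\kappa-1}\Big)^k\qquad\text{for all }k\ge1.$$

The proof is in Appendix B.2. One instance serves for all $k$. Hence no guarantee of the form $K_0+O(\sqrt\kappa\log\frac1\epsilon)$ is possible, even if $K_0$ depends arbitrarily on the instance.

### 3.2 Arbitrary Schedules of Changes

An instance follows the *schedule* $\boldsymbol\tau=(\tau_1,\dots,\tau_m)$ if its set is constant on consecutive epochs of these positive integer lengths. Put $T=\sum_i\tau_i$. Let $\mathcal E_\kappa(\boldsymbol\tau)$ be the infimum over confined methods, which may know the schedule, of the supremum of $\mathbb E\|\hat x_T-x^*\|^2/R^2$ over these instances. Define
$$\Pi_\kappa(\boldsymbol\tau)=\prod_{i=1}^m\operatorname{sech}^2\Big((\tau_i+1)\operatorname{artanh}\frac1{\sqrt\kappa}\Big).$$

**Algorithm 1 (Restart at every change).** Run (2.2) and output $w_k$. Whenever the set changes, project the last output onto the new set and restart (2.1)–(2.2) from that point.

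**Main Theorem 3.2.** *For every $\kappa>4$ and every schedule,*
$$\Pi_{\kappa/4}(\boldsymbol\tau)\le\mathcal E_\kappa(\boldsymbol\tau)\le\Pi_\kappa(\boldsymbol\tau).$$
*Algorithm 1 achieves the upper bound without knowing the schedule. Moreover, for every $\alpha\in(\kappa^{-1/2},\frac12]$,*
$$\mathcal E_\kappa(\boldsymbol\tau)\ge\prod_{i=1}^m\operatorname{sech}^2\Big(\operatorname{artanh}\frac1{\alpha\sqrt\kappa}+\tau_i\operatorname{artanh}\frac1{(1-\alpha)\sqrt\kappa}\Big).\tag{3.1}$$
*Consequently, $\log\mathcal E_\kappa(\boldsymbol\tau)/\log\Pi_\kappa(\boldsymbol\tau)\to1$ as $\kappa\to\infty$ and $\min_i\tau_i\to\infty$, uniformly in $m$. The lower bounds use only faces of a box and, up to a factor of two, hold in dimension $O(T\kappa^6\log(\kappa T))$.*

*Proof sketch.* The upper bound follows by applying Lemma 2.1 to each epoch. For the lower bound, we add to $\frac q2\|x-x^*\|^2$ a smoothed maximum of zero and $T$ linear pieces. A query at which this maximum vanishes would reveal $x^*$. Each epoch has one gate and $\tau_i$ pieces of decreasing heights, which cover the quadratic during that epoch. Just as they are used up, the next set fixes the next gate and lifts a new group of pieces. The full proof is in Appendices A and B.3. ∎

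**Corollary 3.3.** *Let $\kappa\ge16$ and $\Lambda=\log\frac1\epsilon$. On instances with at most $m$ distinct sets, the complexity of confined methods is*
$$\Theta\big(\sqrt\kappa\,\Lambda+\min\{\sqrt{m\kappa\Lambda},\ \kappa\Lambda\}\big).$$

*Proof.* Let $\psi=\log\cosh$, so that $\psi(s)=\Theta(\min\{s,s^2\})$ for $s>0$. By Theorem 3.2, $-\log\mathcal E_\kappa(\boldsymbol\tau)=\Theta(\sum_i\psi(\tau_i/\sqrt\kappa))$. By convexity, the sum is smallest for $m'=\min\{m,T\}$ epochs of nearly equal length, where it has order $\min\{T/\sqrt\kappa,\,T^2/(m'\kappa)\}$. Setting this equal to $\Lambda$ gives the claim, since Algorithm 1 does not need the schedule. ∎

**Remark 3.4 (Function values and smooth convex objectives).** In all our hard instances $\nabla f(x^*)=0$, so $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2$ for every $x$. Take unit epochs and $\kappa=8T$. Then $\Pi_{\kappa/4}=(\frac{2T-1}{2T+1})^{2T}\ge\frac19$, so every confined method has $\mathbb E f(\hat x_T)-f(x^*)\ge LR^2/(288T)$ on some instance. The $O(1/T^2)$ rate for smooth convex minimization is therefore lost as well.

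### 3.3 Keeping Old Sets

A method can avoid these bounds by postponing the changes. The next theorem determines how long it must wait.

**Theorem 3.5.** *For $\kappa\ge16$, the complexity of methods with window $\tau$ is*
$$\Theta\Big(\Big(\sqrt\kappa+\frac\kappa\tau\Big)\log\frac1\epsilon\Big).$$
*The lower bound holds for faces of a box, even if the queries are only required to satisfy*
$$y_k\in\tfrac34\,\mathcal C_{k-\tau+1}+\tfrac14\,\mathcal C_1.\tag{3.2}$$

The proof is in Appendix B.4.

**Remark 3.6 (The forgetting rate of $\mu$AGD+).** Without coupled steps, the method in [4] averages its projections by $x_k=(1-\theta)x_{k-1}+\theta w_k$, where $\theta=1/\sqrt{2\kappa}$. Its queries therefore satisfy (3.2) with $\tau=O(\sqrt\kappa)$. By Theorem 3.5, no method with the accelerated rate satisfies (3.2) with $\tau=o(\sqrt\kappa)$.

### 3.4 Local Acceleration for Twice Differentiable Objectives

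Theorem 3.1 relies on an objective that is far from quadratic at every scale around $x^*$. Excluding this behavior restores local acceleration.

**Theorem 3.7.** *There is a deterministic confined method with the following property. If $\nabla f$ is differentiable at $x^*$, then $\|\hat x_k-x^*\|^2\le\epsilon R^2$ for all*
$$k\ge K_0+O\big(\sqrt\kappa\log\tfrac1\epsilon\big),$$
*where $K_0$ depends only on $f$, $x^*$, $\kappa$, and $R$. For quadratic $f$, one can take $K_0=0$.*

The method queries the projections in (2.2) and averages their gradients. As in LaCG, a slower method runs independently and guarantees that the burn-in phase ends. The proof is in Appendix B.5.

## 4 Discussion

Shrinking the projection set is free, while shrinking the set of allowed queries costs essentially a restart. This gives a worst-case justification for updating an active set, or applying a screening test, about once every $\sqrt\kappa$ iterations.

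Our sets are chosen by an adversary. We do not claim that away steps or a particular screening rule generate them, and it would be interesting to know which rules can. We also leave open the exact constant for short epochs and the extension of Theorem 3.1 to randomized methods.

## Appendix A: Gated Instances on a Box

The lower bounds in Theorems 3.2 and 3.5 use one construction, specified by:

- lengths $d_0,\dots,d_M>0$ with $\sum_id_i^2=1$;
- indices $J=\{j_1<\dots<j_T\}\subseteq\{1,\dots,M-1\}$, one for each iteration;
- for each $j\in J$, a height $V_j>0$ and a gate $\pi(j)\in\{0,\dots,j-1\}$.

Write $R_j^2=\sum_{i\ge j}d_i^2$ and $W_j=V_j+qR_j^2$.

**The sets.** Split the coordinates of $\mathbb R^{(M+1)B}$ into blocks $0,\dots,M$ of size $B$. Let $e_i$ be supported on block $i$, with independent uniform entries $\pm B^{-1/2}$. Let $Q$ be the box in which the coordinates of block $i$ lie in $[-d_i/\sqrt B,d_i/\sqrt B]$. Then $x^*=\sum_id_ie_i$ is a vertex of $Q$, and $u_i(x):=\langle e_i,x\rangle/d_i$ lies in $[-1,1]$ on $Q$. The face
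$$\mathcal F_i=\{x\in Q:\ u_0(x)=\dots=u_i(x)=1\}$$
contains $x^*$ and depends only on $e_0,\dots,e_i$. We take $\mathcal C_1=\mathcal F_0$, $x_0=d_0e_0$, and $R=1$.

**The objective.** For $j\in J$, let
$$G_j=\frac{V_j}{d_{\pi(j)}}e_{\pi(j)}-\frac{W_j}{d_j}e_j+q\sum_{i\ge j}d_ie_i,$$
so that $\langle G_j,x^*\rangle=0$. With $\mathcal G=\operatorname{co}(\{0\}\cup\{G_j:j\in J\})$, define
$$f(x)=\frac q2\|x-x^*\|^2+\max_{G\in\mathcal G}\Big\{\langle G,x\rangle-\frac{\|G\|^2}{2(1-q)}\Big\}.\tag{A.1}$$
The maximum is the conjugate of a $\frac1{1-q}$-strongly convex function. It is therefore convex and $(1-q)$-smooth, and its gradient is the maximizing $G$. It is also nonnegative and vanishes at $x^*$. Hence $f$ is $1$-smooth, $q$-strongly convex, and minimized at $x^*$.

**Scores.** Fix $j=j_k$, a point $y\in Q$, and a probability vector $\lambda$ on $\{j_1,\dots,j_k\}$, extended by zero. For $0\le i\le M$ and $l\in J$, set
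$$U_i=(1-q)u_i(y)\mathbf 1_{i<j}+q\sum_{l>i}\lambda_l+\frac1{d_i^2}\Big(\lambda_iW_i-\sum_{l:\pi(l)=i}\lambda_lV_l\Big),\tag{A.2}$$
$$S_l=V_lU_{\pi(l)}-W_lU_l+q\sum_{i\ge l}d_i^2U_i,\tag{A.3}$$
where $\lambda_iW_i:=0$ for $i\notin J$. Note that $U_j=\lambda_jW_j/d_j^2$ and $U_i=0$ for $i>j$. Since $W_j\ge qd_j^2$,
$$S_j\ge V_jU_{\pi(j)}-W_j\Big(\frac{W_j}{d_j^2}-q\Big),\qquad S_l=V_lU_{\pi(l)}\quad(l>j).\tag{A.4}$$

**Lemma A.1.** *Suppose that $W_j\le d_j^2$ for all $j\in J$, and that $\mathcal C_k=\mathcal F_{i_k}$ for fixed nondecreasing indices $i_k<j_k$. Suppose also that for every $k$, every query $y\in Q$ allowed in iteration $k$, and every $\lambda$ as above,*
$$\max_{l\le j_k}S_l\ \ge\ q^3R_{j_k}^2+\max\Big\{0,\ \max_{l>j_k}S_l\Big\}.\tag{A.5}$$
*Let $0<\eta\le q^3/4$ and $B\ge2\eta^{-2}\log(2(T+1)(M+1)/\eta)$. Then for every method that makes only allowed queries, some choice of the signs gives*
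$$\mathbb E\|\hat x_T-x^*\|^2\ge(1-\eta)^3d_M^2.$$

*Proof.* For $j\in J$, define $f^j$ by (A.1) with $\mathcal G$ replaced by $\mathcal G^j=\operatorname{co}\{G_l:l\in J,\ l\le j\}$.

First, $f^j$ depends only on $e_0,\dots,e_j$. Indeed, substitute $G=qx^*+H$. The set $\mathcal G^j-qx^*$ depends only on these directions. Further, $\|G\|^2=\|H\|^2-q^2$, and
$$\tfrac q2\|x-x^*\|^2+q\langle x^*,x\rangle=\tfrac q2(\|x\|^2+1).$$

Next, let $j=j_k$, and let $y$ be an allowed query with $|u_i(y)|\le\eta$ for all $i\ge j$. We claim that $f$ and $f^j$ have the same value and gradient at $y$. Let $G=\sum_l\lambda_lG_l$ attain the maximum in $f^j(y)$, and put
$$p=(1-q)y+qx^*-G.$$
All of $\mathcal G$ is orthogonal to $x^*$, so first-order optimality says that $G$ maximizes $\langle\cdot,p\rangle$ over $\mathcal G^j$. For the claim, it suffices that $G$ also maximizes this functional over $\mathcal G$.

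Direct substitution gives $u_i(p)=U_i+(1-q)u_i(y)\mathbf 1_{i\ge j}$. Also, $\langle G_l,p\rangle$ is the right side of (A.3) with each $U_i$ replaced by $u_i(p)$. Thus $|\langle G_l,p\rangle-S_l|$ is at most $q\eta R_j^2$ for $l<j$, and at most $2\eta W_l\le2\eta R_j^2$ for $l\ge j$. Since $4\eta\le q^3$, the claim follows from (A.5).

Now fix the method's random seed and answer its $k$-th query using $f^{j_k}$. We may assume $\hat x_T\in Q$, as projecting onto $Q$ cannot increase the error. In this run, $y_k$ is independent of $e_i$ for $i\ge j_k$, and $\hat x_T$ is independent of $e_M$. For a fixed $y\in Q$, the variable $u_i(y)$ is a sum of $B$ independent symmetric terms bounded by $1/B$. Hoeffding's inequality gives
$$\Pr(|u_i(y)|>\eta)\le2e^{-B\eta^2/2}.$$
Hence, with probability at least $1-\eta$, we have $|u_M(\hat x_T)|\le\eta$ and $|u_i(y_k)|\le\eta$ for all $k$ and $i\ge j_k$.

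On this event, the claim shows by induction that the run coincides with the run on $f$. Moreover, $\|\hat x_T-x^*\|\ge(1-\eta)d_M$. Averaging over the seed and the signs completes the proof. ∎

Letting $\eta\to0$ gives the lower bound $d_M^2$ on the minimax error. Taking $\eta=q^3/4$ gives at least $d_M^2/2$, with $B=O(\kappa^6\log(\kappa T))$, whenever $\kappa>4$ and $M\le2T$.

## Appendix B: Omitted Proofs

### B.1 Proof of Lemma 2.1

By (2.1), the weights defining $y_k$ and $x_k$ in (2.2) are nonnegative and sum to one. This proves the first assertion.

The iteration commutes with translations, so assume $x^*=0$. Put $g^*=\nabla f(0)$ and
$$h(y)=f(y)-f(0)-\langle g^*,y\rangle-\tfrac q2\|y\|^2.$$
This function is convex, $(1-q)$-smooth, and minimized at $0$. Define
$$g_k=\nabla h(y_k),\qquad p_k=(1-q)y_k-g_k,\qquad v_k=(1-q)h(y_k)-\tfrac12\|g_k\|^2.$$
Apply the standard inequality [14]
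$$h(z)\ge h(y)+\langle\nabla h(y),z-y\rangle+\frac{\|\nabla h(z)-\nabla h(y)\|^2}{2(1-q)}$$
to pairs among $0,y_{k-1},y_k$. It gives
$$0\le v_k\le\langle g_k,p_k\rangle,\qquad v_k-v_{k-1}\le\langle g_k,p_k-p_{k-1}\rangle.\tag{B.1}$$
The projection step reads
$$b_kw_k=b_{k-1}w_{k-1}-a_k(g_k+s_k),\qquad s_k=g^*+n_k,\tag{B.2}$$
where $n_k$ is in the normal cone of $\mathcal C_k$ at $w_k$. Together with (2.2), this implies $p_k=x_k+s_k$.

Use primes for index $k$ and no primes for index $k-1$. When $k=1$, all terms multiplied by $a^2=0$ are omitted. Since $a'\ge a$, (B.1) gives
$$
\begin{aligned}
a'^2v'-a^2v&\le\langle g',a'^2p'-a^2p\rangle=\langle g',2a'bw-a'^2g'-a^2s\rangle\\
&=\|bw\|^2-\|b'w'+a's'\|^2+a^2\langle s,s'\rangle+\frac{a^2}{a'}\langle s,b'w'-bw\rangle,
\end{aligned}
$$
where the last line uses (B.2).

Let $\gamma_k=\langle g^*,w_k\rangle$ and $\nu_k=\langle n_k,w_k\rangle$. Optimality of $x^*$ gives $\gamma_k\ge0$, and $x^*\in\mathcal C_k$ gives $\nu_k\ge0$. Nestedness gives $\langle n,w'\rangle\le\nu$, so
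$$\langle s,b'w'-bw\rangle\le b'\gamma'+qa'\nu.$$
Also, $a^2\langle s,s'\rangle\le\frac12a^2\|s\|^2+\frac12a'^2\|s'\|^2$. Therefore
$$a'^2v'+\|b'w'\|^2+\tfrac12a'^2\|s'\|^2+2a'b'\nu'\le a^2v+\|bw\|^2+\tfrac12a^2\|s\|^2+qa^2\nu.$$
As $b'\ge qa'$, the quantity
$$\Phi_k=a_k^2\big(v_k+q\nu_k+\tfrac12\|s_k\|^2\big)+b_k^2\|w_k\|^2$$
is nonincreasing. Hence $\|w_k\|\le\|w_0\|/b_k$.

It remains to bound $b_k$. By (2.1), $b_k^2-qa_k^2=1$ and
$$a_k=\frac{b_{k-1}+\sqrt{1+a_{k-1}^2}}{1-q}.$$
Write $b_k=\cosh t_k$, $\sqrt q\,a_k=\sinh t_k$, and $\vartheta=\operatorname{artanh}\sqrt q$. Then $t_1=2\vartheta$ and
$$\sinh t_k\ge\frac{\sqrt q\cosh t_{k-1}+\sinh t_{k-1}}{\sqrt{1-q}}=\sinh(t_{k-1}+\vartheta).$$
Thus $t_k\ge(k+1)\vartheta$. ∎

### B.2 Proof of Theorem 3.1

Let $K=1000$, $\nu=1/(\kappa-1)$, and $N=\lceil\kappa\log\kappa\rceil$, so that $K\nu\le\frac12$. For $j\ge0$, put
$$R_j^2=(1-K\nu)^j,\qquad\sigma_j=\nu R_j^2,\qquad d_j^2=K\sigma_j=R_j^2-R_{j+1}^2.$$
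Summing a geometric series,
$$\sum_{l>j+N}d_l\le\frac{2R_je^{-K\nu N/2}}{\sqrt{K\nu}}\le\nu R_j\le\frac{d_j}8.\tag{B.3}$$

**The sets and the objective.** We will choose unit vectors $e_0,e_1,\dots$ with $e_i\perp e_j$ whenever $0<|i-j|\le N$. Set
$$c_j=\sum_{l<j}d_le_l,\qquad x^*=c_\infty,\qquad u_j(x)=\langle e_j,x-c_j\rangle/d_j.$$
By (B.3), for $j<l\le\infty$,
$$\|c_l-c_j\|\le\tfrac98R_j,\qquad|u_j(c_l)-1|\le\tfrac18.\tag{B.4}$$
Fix a polytope $P$ that lies between the origin-centered balls of radii $\frac98$ and $2$, and let
$$\mathcal C_k=\bigcap_{j=1}^k\big\{x\in c_j+R_jP:\ |u_{j-1}(x)-1|\le\tfrac18\big\}.$$
This polytope depends only on $e_0,\dots,e_{k-1}$. By (B.4), it contains $c_k$ and $x^*$. Take $x_0=c_1$ and $R=\frac98$.

For $j\ge1$, define
$$\phi_j(x)=\tfrac\nu2\|x-c_j\|^2+8\sigma_j\big(u_{j-1}(x)-2u_j(x)\big),$$
and set
$$F=\sup_j\phi_j,\qquad f(y)=\min_x\big\{F(x)+\tfrac12\|x-y\|^2\big\}.$$
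On $\mathcal C_{j+1}$ we have $\phi_j\le(2+9-14)\sigma_j=-3\sigma_j$. Also, $\phi_j(x)\to\frac\nu2\|x-x^*\|^2$ for every $x$. Hence $F$ is finite, $\nu$-strongly convex, nonnegative, and zero at $x^*$. Its Moreau envelope $f$ has the same minimizer, is $1$-smooth, and is strongly convex with parameter $\nu/(1+\nu)=q$.

**The resisting oracle.** Choose $e_0$ arbitrarily and put $\hat x_0=x_0$. After receiving $y_k$, choose $e_k$ orthogonal to the following vectors, whenever they are defined:

- $e_j$ for $k-N\le j<k$;
- $y_j-c_j$ for $k-N\le j\le k$;
- $\hat x_{k-1}-c_k$.

There are at most $2N+2<n$ of them. Answer with the value and gradient of the Moreau envelope of $\phi_k$. We must show that these answers are correct for $f$.

Write $y=y_k$. By construction, $u_l(y)=0$ for $k\le l\le k+N$. For all $l\ge k$, (B.4) gives $\|y-c_l\|\le\frac{25}8R_k$. For $l>k+N$, (B.3) then gives
$$\sigma_l|u_l(y)|\le4d_lR_k/K\le4\sigma_k/K.$$
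Consequently,
$$\phi_k(y)\ge7\sigma_k,\qquad\phi_j(y)\le-3\sigma_j\ \ (j<k),\qquad\phi_j(y)\le\Big(\frac{625}{128}+\frac{96}K\Big)\sigma_k\le5\sigma_k\ \ (j>k).$$

Let $j'=\min\{j,k\}$. If $\|x-y\|\le R_k$, then
$$\|\nabla\phi_j(x)\|\le5\nu R_{j'}+24d_j/K\le29d_{j'}/K.$$
The minimizer $p$ of $\phi_k(x)+\frac12\|x-y\|^2$ satisfies $\|p-y\|\le\|\nabla\phi_k(y)\|\le29d_k/K\le R_k$. Hence
$$|\phi_j(p)-\phi_j(y)|\le841\sigma_{j'}/K\le\sigma_{j'}.$$
It follows that $F(p)=\phi_k(p)$. Since $F\ge\phi_k$, the point $p$ also attains the minimum defining $f(y)$. Both envelopes thus have the same value and the same gradient $y-p$ at $y$.

Finally, $u_{k+1}(\hat x_k)=0$ and $u_{k+1}(x^*)\ge\frac78$. Therefore
$$\|\hat x_k-x^*\|^2\ge\tfrac{49}{64}K\nu(1-K\nu)^{k+1}\ge\frac{R^2}\kappa(1-K\nu)^k.\qquad∎$$

### B.3 Proof of Main Theorem 3.2

**Upper bound.** By Lemma 2.1, the queries of an epoch of Algorithm 1 are convex combinations of points of its set, so the method is confined. The projections between epochs do not increase the distance to $x^*$. Multiplying the bounds of Lemma 2.1 gives $\Pi_\kappa(\boldsymbol\tau)$.

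**The hard instance.** We use Appendix A with $M=T+m$. Assign the indices $0,\dots,M-1$ to the epochs in order. An epoch of length $\tau$ receives a gate $g\notin J$, followed by the indices $g+1,\dots,g+\tau\in J$, all with gate $g$. Its set is $\mathcal F_g$. Put
$$\theta=\operatorname{artanh}\frac{\sqrt q}{1-\alpha},\qquad t_0=0,\qquad t_s=\operatorname{artanh}\frac{\sqrt q}\alpha+(s-1)\theta\quad(s\ge1).$$
Start from $R_0=1$. Given $R_g$, let $\bar t=t_{\tau+1}$ and $c=qR_g^2\tanh\bar t$, and define
$$
\begin{aligned}
qR_{g+s}^2&=c(\coth\bar t-\tanh t_s)&&(0\le s\le\tau+1),\\
V_{g+s}&=c(\coth t_s-\coth\bar t)&&(1\le s\le\tau).
\end{aligned}
$$
The lengths are given by $d_i^2=R_i^2-R_{i+1}^2$ for $i<M$, and $d_M=R_M$. Since $R_{g+\tau+1}^2=R_g^2\operatorname{sech}^2\bar t$, the number $d_M^2$ is exactly the product in (3.1).

**Verifying Lemma A.1.** Let $j=g+s$ be the index of the current iteration. The addition formulas give
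$$W_j=\frac c{\sinh t_s\cosh t_s},\qquad\frac{W_j}{d_j^2}=q+q\coth\theta\coth t_s\le q+\alpha(1-\alpha)\le1.$$
Every $l\in J$ in this epoch satisfies $V_l/d_g^2\le q\coth^2t_1=\alpha^2$. A confined query has $u_g(y)=1$. Since $q<\alpha^2$, (A.2) yields
$$U_g=1-q+\sum_{l>g}\lambda_l\Big(q-\frac{V_l}{d_g^2}\Big)\ge1-\alpha^2.$$
By (A.4), $S_j\ge V_jU_g-\beta$, where
$$\beta=qW_j\coth\theta\coth t_s=\frac{(1-\alpha)c\sqrt q}{\sinh^2t_s}.$$

Later indices $l$ of the same epoch have $S_l=V_lU_g$, and those of later epochs have $S_l=0$. These scores, and zero, are all at most $c(\coth t_{s+1}-\coth\bar t)U_g$. Next, $\coth\theta+\coth t_s\le1/\sqrt q$ implies
$$c(\coth t_s-\coth t_{s+1})=\frac c{\sinh^2t_s\,(\coth\theta+\coth t_s)}\ge\frac\beta{1-\alpha}.$$
So $S_j$ exceeds zero and all later scores by at least
$$\frac{1-\alpha^2}{1-\alpha}\beta-\beta=\alpha\beta\ge\alpha qW_j\ge q^3R_j^2.$$
This proves (A.5). Lemma A.1 now gives (3.1) and the dimension bound. For $\alpha=\frac12$, the right side of (3.1) is $\Pi_{\kappa/4}(\boldsymbol\tau)$.

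**The sharp constant.** Fix $\alpha$. As $\kappa$ and $\min_i\tau_i$ grow, the ratio of the $i$-th argument of $\operatorname{sech}$ in (3.1) to the corresponding argument in $\Pi_\kappa$ tends uniformly to $1/(1-\alpha)$. Concavity of $\tanh$ on $[0,\infty)$ gives $\log\cosh(rs)\le r^2\log\cosh s$ for $r\ge1$. Hence
$$1\le\liminf\frac{\log\mathcal E_\kappa}{\log\Pi_\kappa}\le\limsup\frac{\log\mathcal E_\kappa}{\log\Pi_\kappa}\le\frac1{(1-\alpha)^2}.$$
Let $\alpha\to0$. ∎

### B.4 Proof of Theorem 3.5

For the upper bound, let $\tau'=\min\{\tau,\lceil\sqrt\kappa\rceil\}$. Every $\tau'$ iterations, project onto the current set, freeze that set, and restart (2.2). This method has window $\tau$. By Lemma 2.1, each epoch multiplies the squared distance by at most $\exp(-\Omega(\tau'^2/\kappa))$, which gives the claimed bound.

For the lower bound, Theorem 3.2 with one epoch gives $\Omega(\sqrt\kappa\log\frac1\epsilon)$. This suffices if $\tau>\sqrt\kappa/128$. So assume
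$$\omega:=256\tau^2q\le\tfrac1{64}.$$

**The hard instance.** First let $T=m\tau$. Use Appendix A with $M=T+1$, $j_k=k$, and $\mathcal C_k=\mathcal F_{k-1}$. Start from $R_1^2=1/(1+256\tau q)$. For $j=i\tau+s$ with $0\le i<m$ and $1\le s\le\tau$, set
$$\sigma_i=qR_{i\tau+1}^2,\qquad d_j^2=256\tau\sigma_i,\qquad V_j=\Big(2-\frac s\tau\Big)\sigma_i,\qquad\pi(j)=i\tau.$$
Take $d_0=d_1$ and $d_M=R_M$. Then $R_0=1$, $\sigma_{i+1}=(1-\omega)\sigma_i$, and $d_M^2\ge(1-\omega)^{m+1}$. Further,
$$W_j\le3\sigma_i\le d_j^2,\qquad V_j/d_{\pi(j)}^2\le\tfrac1{128}.$$

**Verifying Lemma A.1.** Consider iteration $k=i\tau+s$, with gate $g=i\tau$. Condition (3.2) implies $u_l(y)\ge\frac12$ for all $l\le\max\{0,k-\tau\}$. By (A.2),
$$U_l\ge(1-q)u_l(y)-\tfrac1{128}\quad(l<k),\qquad0\le U_k\le\frac3{256\tau}.$$
By (A.4), an index $l>k$ with gate $g$ has $S_l=V_lU_g$. Every other $l>k$ has $S_l\le6\sigma_i/256$.

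*Case 1: $U_g\ge\frac1{16}$.* By (A.4),
$$S_k\ge V_kU_g-\frac{9\sigma_i}{256\tau}\ge\frac{7\sigma_i}{256}.$$
Consecutive heights with gate $g$ differ by $\sigma_i/\tau$. So $S_k$ exceeds zero and all later scores by at least $\sigma_i/(256\tau)$.

*Case 2: $U_g<\frac1{16}$.* All later scores are at most $\sigma_i/8$. We have $i\ge1$, because $U_0>\frac1{16}$. The index $g$ therefore belongs to $J$, and its gate is $g-\tau\le k-\tau$. Hence
$$U_{g-\tau}\ge\tfrac{15}{32},\qquad V_g=\sigma_{i-1},\qquad W_g\le2\sigma_{i-1}.$$
At most $\tau$ of the numbers $U_l$ with $l\ge g$ are negative. Each is at least $-2$ and has $d_l^2\le256\tau\sigma_{i-1}$. By (A.3),
$$S_g\ge\Big(\frac{15}{32}-\frac18-2\omega\Big)\sigma_{i-1}\ge\frac{\sigma_i}4.$$

In both cases the margin is at least $\sigma_i/(256\tau)\ge q^3R_k^2$, which proves (A.5).

For general $T$, pad the method with unused queries and take $m=\lceil T/\tau\rceil$. Lemma A.1 bounds the minimax error below by
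$$(1-\omega)^{m+1}\ge\exp\Big(-\frac{512\tau T}\kappa-\frac1{16}\Big).$$
Reaching $\epsilon\le1/e$ thus requires $T=\Omega(\frac\kappa\tau\log\frac1\epsilon)$. ∎

### B.5 Proof of Theorem 3.7

**Rounds.** A *round* consists of $N=\lceil3\sqrt\kappa\rceil$ iterations of the following variant of (2.2), with indices counted from the start of the round.

1. Delay the projection that defines $w_{k-1}$ until $\mathcal C_k$ is shown, and project onto $\mathcal C_k$. For $k=1$, project the starting point.
2. Query $w_{k-1}$, which lies in $\mathcal C_k$.
3. Write $y_k=\sum_{i<k}\omega_{ki}w_i$ as in Lemma 2.1, and use $\sum_{i<k}\omega_{ki}\nabla f(w_i)$ in place of $\nabla f(y_k)$.

The round returns $w_N$, projected onto $\mathcal C_N$. For quadratic $f$, the replacement in step 3 is exact. By Lemma 2.1, a round then divides the distance to $x^*$ by at least $\cosh3>10$.

**Rounds near the minimizer.** Let $\tilde f$ be the second-order Taylor polynomial of $f$ at $x^*$. It is $1$-smooth and $q$-strongly convex. Since $\nabla\tilde f(x^*)=\nabla f(x^*)$, it has the same constrained minimizer. Put $\zeta=\frac18(1+\sqrt\kappa)^{-N}$, and choose $r>0$ such that
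$$\|\nabla f(w)-\nabla\tilde f(w)\|\le\zeta\|w-x^*\|\qquad\text{whenever }\|w-x^*\|\le2r.$$

Suppose $\rho:=\|w_0-x^*\|\le r$. Let $\tilde w_k$ be the iterates of a round on $\tilde f$ with the same starting point and the same sets, and put $\Delta_k=\max_{i\le k}\|w_i-\tilde w_i\|$. By Lemma 2.1, $\|\tilde w_i-x^*\|\le\rho$. Projections and the map $w\mapsto\nabla\tilde f(w)-qw$ are nonexpansive, and $a_k/b_k\le\sqrt\kappa$. So, as long as $\Delta_{k-1}\le\rho$,
$$\Delta_k\le\Delta_{k-1}+\sqrt\kappa\,(\Delta_{k-1}+2\zeta\rho).$$
By induction, $\Delta_k+2\zeta\rho\le2\zeta\rho(1+\sqrt\kappa)^k\le\rho/4$ for $k\le N$. Thus every round that starts within distance $r$ of $x^*$ at least halves the distance.

**The burn-in phase.** Alternate rounds with groups of $N$ projected gradient steps. These steps form an independent sequence, whose point is projected onto the current set before each query. By Lemma 2.1, its point $z_t$ after $t$ groups satisfies
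$$\|z_t-x^*\|\le\rho_t:=R\Big(\frac{\kappa-1}{\kappa+1}\Big)^{tN}.$$
Start the next round from the projection of the previous round's result onto the ball of radius $\rho_t$ around $z_t$. Always output the result of the last completed round, or $x_0$ if there is none.

The ball contains $x^*$, so this projection does not increase the distance to $x^*$, and it leaves the distance at most $2\rho_t$. After $K_0=O(\kappa\log(2+R/r))$ iterations we have $2\rho_t\le r$. From then on, the distance halves every $2N$ iterations. For quadratic $f$, this holds from the start. The method never uses $r$. ∎
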